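# On the Constant-Factor Optimality of Stable Feature Maps for Positive Lipschitz Densities on High-Dimensional Cubes

Claude

*Autonomous unpublished manuscript*

**Once its neighborhood has shrunk to the winner, Kohonen's self-organizing map descends the mean squared distortion of vector quantization (the $k$-means cost), and it may end in a local minimum. We bound how poor such a minimum can be. For a positive Lipschitz density on the unit cube, in every dimension $N$ above an absolute constant, each local minimum with $k$ neurons has distortion at most $Ck^{-2/N}$. It is therefore within a factor, independent of $k$, of the global minimum. The mean time between two wins of a neuron, averaged over the neurons, is at most $Ck$. The constant $C$ depends only on $N$ and on the Lipschitz constant of the log density. The main step shows that, in high dimension, stability forces the local covariance of the quantization error to be almost isotropic. With gains of order $n^{-\gamma}$, $1/2<\gamma<1$, the algorithm almost surely attains the distortion bound from any distinct initial weights in the cube.**

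## 1 Introduction

Yin and Allinson (1995) studied the self-organizing map (SOM) of Kohonen (1984) in any dimension, with a neighborhood that shrinks to the winner. Assuming that no neuron dies and that the input subsets settle, they argued that the contribution of the initial states vanishes and that the weights tend to centroids, so that the distortion is minimized globally or locally. This leaves open how much is lost when the minimum is only local. The centroid condition alone gives no bound. For the uniform density on $[0,1]^N$, the centers of $k$ equal parallel slabs satisfy it, and their distortion exceeds $(N-1)/12$ for every $k$. The optimum has order $k^{-2/N}$ (Zador 1982).

Later convergence theorems, for competitive learning (Pagès 1998; Dasgupta *et al.* 2022) and for Lloyd's iteration (Emelianenko *et al.* 2008; Pagès and Yu 2016), identify the limits as stationary points. Bounds on the cells of global minimizers (Gruber 2004; Choksi and Lu 2020) and constant-factor guarantees for swap search (Kanungo *et al.* 2004) rest on moving a center to a distant place, which is not a local change. The closest work is that of Mérigot *et al.* (2021), on cells constrained to have equal mass. They point out the slab example, and prove error bounds for iterations started from well-separated points. We know of no published bound of optimal order for all local minima of the ordinary distortion in a dimension above one.

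Here such a bound is proved for positive Lipschitz densities on the cube, in all sufficiently high dimensions. The centroid condition says that a stress tensor, built from the quantization error, is in equilibrium. Neurons can crowd into a small region only if this stress is anisotropic. Identities linking the Voronoi faces of successive dimensions show that a stable map in high dimension has very little anisotropy, and a heat flow argument turns this into a bound on the number of neurons. The threshold dimension and the constant factor are not computed.

## 2 The SOM Algorithm and Its Stable Maps

Let $K=[0,1]^N$, $N\ge2$. The inputs $x(n)$ are independent, with a positive density $f$ on $K$ such that $\log f$ is $L$-Lipschitz. A *map* is a list $w=(w_1,\dots,w_k)$ of distinct points of $K$. If $\nu$ indexes the weight nearest to $x(n)$, the update is

$$w_i(n+1)=w_i(n)+\alpha(n)h(i,\nu,n)[x(n)-w_i(n)] \tag{2.1}$$

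where $0<\alpha(n)<1$ and $0\le h\le1$. We assume that, from some fixed time on, $h$ is $1$ for the winner and $0$ for the other neurons.

Let $V_i\subset K$ be the Voronoi cell of $w_i$, with diameter $d_i$ and probability $P_i$. For $x\in V_i$ put $u(x)=x-w_i$. Write $d(x)$ for the largest diameter of a cell containing $x$. The distortion and half its gradient are

$$D(w)=\int_K f|u|^2,\qquad G_i(w)=-\int_{V_i}fu \tag{2.2}$$

On the facet $F_{ij}$ between two cells, put $z=w_j-w_i$ and $y=x-(w_i+w_j)/2$, so that $y\perp z$. When the weights move with velocities $v_i$, this facet has normal speed $[(x-w_i)\cdot v_i-(x-w_j)\cdot v_j]/|z|$. A bisector cannot contain a facet of $K$ or coincide with another bisector of the same cell, so integrals over facets vary continuously. Hence $D$ is $C^2$, and half its Hessian is given by the standard formula (see Pagès and Yu 2016)

$$Q(v)=\sum_iP_i|v_i|^2-\sum_{i<j}\int_{F_{ij}}\frac{f}{|z|}\,[(x-w_i)\cdot v_i-(x-w_j)\cdot v_j]^2 \tag{2.3}$$

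A map is *stationary* if $G=0$, and *stable* if in addition $Q\ge0$. Every local minimum of $D$ on $K^k$ is a stable map. Indeed, separating two coincident weights lowers $D$, and so does moving a weight toward its centroid, which is interior to $K$.

**Theorem 2.1.** *There is an absolute constant $N_0$ with the following property. For $N\ge N_0$ and $L\ge0$ there is $C=C(N,L)$ such that, for every density as above and every $k$, each stable map satisfies*

$$D(w)\le Ck^{-2/N},\qquad D(w)\le C\min D,\qquad \frac1k\sum_{i=1}^k\frac1{P_i}\le Ck \tag{2.4}$$

Since $1/P_i$ is the mean time between wins of neuron $i$, the last bound is a quantitative form of the absence of dead neurons. At most a fraction $C\epsilon$ of the neurons win with probability below $\epsilon/k$.

**Theorem 2.2.** *Let $N\ge N_0$, and let $f$ and $h$ be as above. Suppose that $\alpha(n)$ is nonincreasing and that $n^\gamma\alpha(n)$ has a positive finite limit, where $1/2<\gamma<1$. From every initial map, $D(w(n))$ converges almost surely, and its limit is at most $C(N,L)\min D$.*

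Below, $c$ and $C$ are positive constants depending only on $N$ and $L$, unless stated otherwise. Matrices and tensors carry the Frobenius norm.

We extend $f$ and a stationary map to $\mathbf R^N$ by repeated reflection in the faces of $K$, and call the reflecting hyperplanes *mirrors*. The extension has period 2 in each coordinate, and $\log f$ remains $L$-Lipschitz. The Voronoi cells of the extended set are the reflected cells, and each weight is still the centroid of its cell.

The function $|u|^2$ is Lipschitz, with gradient $2u$. Integration by parts and the centroid condition therefore give

$$\int f\big[|u|^2\operatorname{div}\xi+2u\cdot(\xi(x)-\xi(x-u))\big]\,dx=-\int|u|^2\nabla f\cdot\xi\,dx \tag{2.5}$$

for every compactly supported Lipschitz field $\xi$. The same holds over one period for periodic $\xi$.

## 3 The Shape and Growth of the Cells

This section applies to stable maps in every dimension $N\ge2$.

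**Lemma 3.1.** *Each cell $V_i$ contains the ball $B(w_i,cd_i)$.*

*Proof.* Write $V=V_i$, $d=d_i$, $r=\operatorname{dist}(w_i,\partial V)$ and $\Gamma=\partial V\setminus\partial K$. Let $n$ be the outer normal. Shrinking $V$ by the factor $1/4$ about a point farthest from $w_i$ shows that $\int_V|u|^2\ge cd^2|V|$.

Take a supporting hyperplane at distance $r$ from $w_i$, with unit normal $e$, and let $\omega$ be the width of $V$ in that direction. Shrink $V$ by the factor $1/2$ about one of its points on the opposite supporting hyperplane. The result has volume $2^{-N}|V|$ and lies at least $\omega/2$ from the first hyperplane. Since $w_i$ is the centroid and $c\le f\le C$, we get $\omega\le Cr$.

The divergence theorem for the fields $|u|^2(u\cdot e)e$ and $|u|^2(2x-(1,\dots,1))$ now gives

$$\int_V|u|^2\le Cr\int_{\partial V}|u|^2,\qquad \int_{\partial V\cap\partial K}|u|^2\le C\int_\Gamma|u|^2+Cd|V| \tag{3.1}$$

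On $\Gamma$ we have $|z|=2u\cdot n$. Apply $Q\ge0$ to motions of $w_i$ alone and sum over the coordinate directions. This yields $\int_\Gamma|u|^2/(u\cdot n)\le C|V|$. Also,

$$\int_{\partial V}|u|^2\,u\cdot n=(N+2)\int_V|u|^2\le Cd^2|V|$$

By the Cauchy–Schwarz inequality, $\int_\Gamma|u|^2\le Cd|V|$. Thus 3.1 gives $cd^2\le Crd$. □

It follows that $P_i$ is comparable to $d_i^N$, and that $\int_{V_i}f(u\cdot e)^2$ is comparable to $d_i^{N+2}$ for every unit vector $e$. Distinct weights satisfy $|w_i-w_j|\ge cd_j$. If two cells share a point $x$, then $cd_j\le|x-w_j|=|x-w_i|\le d_i$. Hence touching cells have comparable diameters, and each cell touches at most $C$ others.

Put $\mathcal E(x,r)=\int_{B(x,r)}f|u|^2$.

**Lemma 3.2.** *There is $\theta=\theta(N,L)\in(0,1)$ such that, with $\beta=\theta/(N+2)$,*

$$\mathcal E(x,R)\le C(R/r)^{N+2-\theta}\,\mathcal E(x,r)\qquad\text{for }2d(x)\le r\le R \tag{3.2}$$

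$$d(x')\le Cd(x)^\beta\big(d(x)+|x-x'|\big)^{1-\beta}\qquad\text{for all }x,x' \tag{3.3}$$

*Proof.* Place the origin at a weight $w_i$, and fix $\ell\in[d_i,\sqrt N]$. Define

$$g(x)=|x|^2-|u|^2=\max_j\,(2x\cdot w_j-|w_j|^2)\ge0$$

and put $b(x)=|w_j|^2$ on $V_j$. If $|x|>2d_i$, then $x/2\in V_j$ for some $j\ne i$. In that case $x\cdot w_j\ge|w_j|^2$, so $g(x)\ge|w_j|^2$, while $|x|/2\le|w_j|+d_j\le C|w_j|$. Hence, for some $C_1\ge2$,

$$|x|\le C_1\max(\sqrt g,\ell) \tag{3.4}$$

Set $\Lambda=C_1L+1$, $\psi(r)=r^{-(N+2-\theta)}e^{-\Lambda r}$ and $\varphi(s)=\psi(\max(\sqrt s,\ell))$. The constants below do not depend on $\theta\in(0,1)$.

On $V_j$ we have $g-b=2u\cdot w_j=2g-x\cdot\nabla g$. The centroid condition gives $\int f(g-b)\varphi(b)=0$. Integrating $x\cdot\nabla\int_g^{|x|^2}\varphi(s)\,ds$ by parts against $f$, we obtain

$$\int f(g-b)[\varphi(b)-\varphi(g)]\,dx=\int f\int_g^{|x|^2}\big[(N+2+x\cdot\nabla\log f)\varphi(s)+2s\varphi'(s)\big]\,ds\,dx \tag{3.5}$$

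By 3.4, the bracket on the right is at most $\theta\varphi(s)$ when $s>\ell^2$. When $s<\ell^2$, we have $|x|\le C_1\ell$ and the bracket is at most $C\psi(\ell)$. The inner interval has length $|u|^2$. So the right side of 3.5 is at most

$$\theta\int f\varphi(g)|u|^2+C\psi(\ell)\mathcal E(0,C_1\ell)$$

The integrand on the left of 3.5 is nonnegative. Consider a cell with $|w_j|>2C_1\ell$. On it, $|w_j|/2\le|x|\le C|w_j|$. By 3.4, $\sqrt g$ exceeds $\ell$ and is comparable to $|w_j|$. Moreover $|\sqrt g-|w_j||\le2|u|\le2\sqrt N$. Thus $\varphi(g)$ is comparable to $\psi(|w_j|)$, and $-\varphi'\ge c\psi(|w_j|)/|w_j|^2$ between $g$ and $b$. This cell contributes at least

$$c\,\psi(|w_j|)\int_{V_j}f\,\frac{(u\cdot w_j)^2}{|w_j|^2}\ge c\int_{V_j}f\varphi(g)|u|^2$$

The remaining cells lie in a ball $B(0,C_2\ell)$ with $C_2\ge C_1$. For a small enough $\theta$ we conclude that $\int f\varphi(g)|u|^2\le C\psi(\ell)\mathcal E(0,C_2\ell)$. Since $g\le|x|^2$,

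$$\mathcal E(0,R)\le C(R/\ell)^{N+2-\theta}\mathcal E(0,C_2\ell),\qquad \ell\le R\le\sqrt N$$

This gives the inequality in 3.2 at the center $w_i$ for $d_i\le r\le R\le\sqrt N$. If $r\ge C_2d_i$, take $\ell=r/C_2$. Otherwise take $\ell=d_i$ and use $\mathcal E(0,C_2d_i)\le Cd_i^{N+2}\le C\mathcal E(0,d_i)$. Larger radii are covered by periodicity, because $\mathcal E(0,R)$ is comparable to $R^ND$ for $R\ge\sqrt N$.

For $x\in V_i$, the inclusions $B(w_i,r/2)\subset B(x,r)$ and $B(x,R)\subset B(w_i,2R)$ give 3.2. Finally, a cell containing $x'$ lies in $B(w_i,C(d_i+|x-x'|))$. Comparing $\mathcal E$ on this ball and on $B(w_i,d_i)$ gives 3.3. □

The smallest cell has diameter at most $Ck^{-1/N}$. By 3.3,

$$\max_id_i\le Ck^{-\beta/N} \tag{3.6}$$

## 4 The Isotropy of the Quantization Error

Fix a smooth radial function $\chi$ of integral one, positive on the open unit ball and zero outside it. The local error covariance, up to normalization, is

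$$A(x_0,R)=\int\chi\Big(\frac{x-x_0}{R}\Big)f\,u\otimes u\,dx$$

**Lemma 4.1.** *There is an absolute constant $N_0$ such that, for $N\ge N_0$, some $\delta_0=\delta_0(N,L)>0$ has the following property. If a map is stable and*

$$d(x_0)\le\delta_0R,\qquad R^{N+4}\le\delta_0\,d(x_0)^{N+2} \tag{4.1}$$

*then $A=A(x_0,R)$ satisfies $|NA/\operatorname{tr}A-I|\le1/20$.*

The proof occupies this section. Fix $N$ and $L$, and suppose that the conclusion fails along a sequence of densities, maps, centers and radii with $\delta_0\to0$. We pass to subsequences freely. Then $A/\operatorname{tr}A\to\bar A$ with $|N\bar A-I|\ge1/20$. We shall show that this is impossible for large $N$.

By 4.1, $R\to0$. By Lemma 3.2, for each fixed $T$ the cells meeting $B(x_0,TR)$ have diameter $o(R)$, and their total distortion is at most $C_T\operatorname{tr}A$. Also $\operatorname{tr}A\ge cd(x_0)^{N+2}$. For a unit vector $a$ we write $u_a=u\cdot a$, and likewise for other vectors.

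**Stability in the limit.** Use the coordinate $X=(x-x_0)/R$. The measures $f\,u\otimes u\,dx/\operatorname{tr}A$ converge locally weakly to a positive semidefinite matrix measure $\mathbf A$. The mirrors converge locally to at most $N$ hyperplanes. By 2.5, the measure $(\operatorname{tr}\mathbf A)I+2\mathbf A$ has zero divergence. Test it with the field $\epsilon\tanh((X_l-c)/\epsilon)\,\zeta(X)e_l$, where $\zeta\ge0$ is a cutoff, and let $\epsilon\to0$. This shows that $\mathbf A$ gives no mass to the limiting mirrors.

Next let $\zeta$ be smooth, with compact support in one component of the complement of the limiting mirrors. In the corresponding copy of $K$, take $v_i=\zeta_ia$ with $\zeta_i=\zeta((w_i-x_0)/R)$. Far along the sequence, the cells with $\zeta_i\ne0$ meet no mirror. Substituting $P_i=\int_{\partial V_i}fu_an_a-\int_{V_i}u_a\partial_af$ in 2.3 gives

$$Q(v)=\sum_{i<j}\int_{F_{ij}}\frac f{|z|}\Big(\frac{z_a^2}4-y_a^2\Big)(\zeta_i-\zeta_j)^2-\sum_i\zeta_i^2\int_{V_i}u_a\partial_af \tag{4.2}$$

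Multiply by $R^2/\operatorname{tr}A$. By Cauchy–Schwarz, the last term becomes at most a constant times $(R^{N+4}/\operatorname{tr}A)^{1/2}$ in absolute value, which tends to zero by 4.1.

Let $\mathbf Q_a$ be the limit of the facet measures with density $f(z_a^2/4-y_a^2)\,z\otimes z/(|z|\operatorname{tr}A)$. Lemma 3.1 gives $|\mathbf Q_a|\le C\operatorname{tr}\mathbf A$, and 4.2 gives $\int\nabla\zeta\cdot d\mathbf Q_a\nabla\zeta\ge0$. Replace $\zeta$ by $\zeta\cos(Tb\cdot X)$ and by $\zeta\sin(Tb\cdot X)$, add the results, and let $T\to\infty$. It follows that $\mathbf Q_a$ is positive semidefinite off the mirrors. It gives the mirrors no mass, so

$$\int\chi\,d\mathbf Q_a\quad\text{is positive semidefinite} \tag{4.3}$$

**Identities between faces.** At each stage, perturb the extended weights into general position. Integrals over cells and facets are continuous in the weights, so the perturbations can be made too small to change the limits above. Stationarity and stability will not be used again, except through 4.3.

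Each Delaunay $j$-simplex $\sigma$ now has an orthogonal dual Voronoi face $F_\sigma$ of dimension $N-j$. The products $F_\sigma\times\sigma$ are, up to scaling, the cells of the mixed complex (Edelsbrunner 1999). Let $M$ be the orthogonal projection onto the directions of $\sigma$. For $x\in F_\sigma$ and $x'\in\sigma$, put

$$u=x-x',\qquad t=Mu,\qquad y=u-t,\qquad \mu=|Ma|^2$$

Let $\rho$ be the common distance from $x$ to the vertices of $\sigma$. Then $|u|\le\rho$ and $t_a^2\le\mu\rho^2$. The symbols $u$ for $j=0$ and $y$ for $j=1$ keep their earlier meanings. From now on $a$ ranges over an orthonormal eigenbasis of $\bar A$. Define

$$\langle H\rangle_j=\lim\frac1{\operatorname{tr}A}\binom Nj^{-1}\sum_{\dim\sigma=j}\int_{F_\sigma}\int_\sigma\chi(X)f(x)\,H\,dx'\,dx \tag{4.4}$$

Only finitely many integrands $H$ are needed, and each is bounded by a constant times $\rho^2$. Each cell has a bounded number of faces, so these faces contribute at most $Cd_i^{N+2}$ to the sum. The limits therefore exist along a subsequence. Note that $\langle|u|^2\rangle_0=1$.

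Suppose that $\sigma$ is a facet of a Delaunay $(j+1)$-simplex $\tau$. Let $n$ be the unit vector parallel to $\tau$, orthogonal to $\sigma$, and directed toward the extra vertex. Then $n$ is the outer normal of $F_\sigma$ along $F_\tau$, and $-n$ is the outer normal of $\tau$ along $\sigma$.

Let $\Xi$ be a field whose component along $n$ is the same whether it is computed from $\sigma$ or from $\tau$. Apply the divergence theorem to $\chi f\Xi$, once in $x$ on each $F_\sigma$ and once in $x'$ on each $\tau$. Both sets of boundary terms are integrals over the products $F_\tau\times\sigma$, with opposite signs. If $|\Xi|\le C\rho^3$, the term containing $\nabla(\chi f)$ vanishes in the limit, because $\rho=o(R)$. Hence

$$\frac{\langle\operatorname{div}_x\Xi\rangle_j}{N-j}=-\frac{\langle\operatorname{div}_{x'}\Xi\rangle_{j+1}}{j+1} \tag{4.5}$$

where the divergences are taken along the face and along the simplex. This is a polyhedral form of the fact that the Newton tensors of a Hessian have zero divergence (Reilly 1973).

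We use the seven fields

$$\rho^2u,\quad |u|^2u,\quad u_a^2u,\quad \rho^2u_aa,\quad |u|^2u_aa,\quad u_a^3a,\quad |u|^2(\mu u-t_aa)$$

Only the last depends on the simplex. It is admissible because passing from $\sigma$ to $\tau$ adds $n_a^2$ to $\mu$ and $(u\cdot n)n_a$ to $t_a$, which leaves its component along $n$ unchanged. The gradient of $\rho^2$ along $F_\sigma$ is $2y$. Equation 4.5 gives, in the same order,

$$\Big\langle\rho^2+\frac{2|y|^2}{N-j}\Big\rangle_j=\langle\rho^2\rangle_{j+1} \tag{4.6}$$

$$\Big\langle|u|^2+\frac{2|y|^2}{N-j}\Big\rangle_j=\Big\langle|u|^2+\frac{2|t|^2}{j+1}\Big\rangle_{j+1} \tag{4.7}$$

$$\Big\langle u_a^2+\frac{2u_ay_a}{N-j}\Big\rangle_j=\Big\langle u_a^2+\frac{2u_at_a}{j+1}\Big\rangle_{j+1} \tag{4.8}$$

$$\frac{\langle(1-\mu)\rho^2+2u_ay_a\rangle_j}{N-j}=\frac{\langle\mu\rho^2\rangle_{j+1}}{j+1} \tag{4.9}$$

$$\frac{\langle(1-\mu)|u|^2+2u_ay_a\rangle_j}{N-j}=\frac{\langle\mu|u|^2+2u_at_a\rangle_{j+1}}{j+1} \tag{4.10}$$

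$$\frac{\langle(1-\mu)u_a^2\rangle_j}{N-j}=\frac{\langle\mu u_a^2\rangle_{j+1}}{j+1} \tag{4.11}$$

$$\Big\langle\mu|u|^2+\frac{2(\mu|y|^2-t_ay_a)}{N-j}\Big\rangle_j=\frac{\langle j\mu|u|^2+2(\mu|t|^2-t_a^2)\rangle_{j+1}}{j+1} \tag{4.12}$$

We also need the moments of a simplex. Let a bar denote the mean over $x'\in\sigma$. Put $g=\bar t$, so that $\bar u=y+g$ and $g_a^2\le\mu|g|^2$. Let $\Sigma$ be the covariance of the uniform law on $\sigma$. It is $1/(j+2)$ times the covariance of the vertices. Therefore

$$\operatorname{tr}\Sigma=\frac{\rho^2-|\bar u|^2}{j+2}=\frac{\rho^2-\overline{|u|^2}}{j+1},\qquad \overline{|t|^2}=\operatorname{tr}\Sigma+|g|^2 \tag{4.13}$$

$$\overline{u_at_a}=\Sigma_{aa}+\bar u_ag_a,\qquad \overline{\mu|t|^2-t_a^2}\ge\mu\operatorname{tr}\Sigma-\Sigma_{aa} \tag{4.14}$$

For $j=1$, the vector $t$ is uniform on $[-z/2,z/2]$, and $\mu=z_a^2/|z|^2$, $\rho^2=|y|^2+|z|^2/4$. Statement 4.3 says that $\langle(z_a^2/4-y_a^2)z_b^2/|z|^2\rangle_1\ge0$ for all basis vectors $a,b$. Summing over either index shows that

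$$\kappa_a=N\langle\mu(|z|^2/4-|y|^2)\rangle_1\ge0,\qquad \kappa'_a=N\langle z_a^2/4-y_a^2\rangle_1\ge0$$

Let $\lambda_a=N\langle u_a^2\rangle_0$ be the eigenvalue of $N\bar A$ in direction $a$. For $j=0$, equations 4.8 and 4.9 read

$$(1+2/N)\lambda_a=N\langle y_a^2+z_a^2/4\rangle_1,\qquad 1+2\lambda_a/N=N\langle\mu\rho^2\rangle_1$$

Subtracting them gives

$$\lambda_a-1=\kappa_a-\kappa'_a \tag{4.15}$$

Since $\kappa_a\le N\langle\mu\rho^2\rangle_1$, we also get $\lambda_a\le4$ for $N\ge4$.

In the rest of this section, all implied constants are absolute, $N$ is large, and $\varepsilon=(\log N)/N$.

**The sum over all directions.** Put

$$r_j=\langle\rho^2\rangle_j,\qquad s_j=\frac{j+2}{j}\langle\rho^2-|u|^2\rangle_j\quad(j\ge1)$$

Then $r_0=1$, $r_1=1+2/N$ and $s_1=\langle|z|^2/2\rangle_1$. Consequently

$$\sum_a\kappa_a=\sum_a\kappa'_a=N(s_1-r_1)\ge0$$

Subtract 4.7 from 4.6 and use 4.13. For $j\ge1$ the result is

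$$s_{j+1}=s_j+\frac{2(j+2)}{j(j+1)}\langle|g|^2\rangle_{j+1} \tag{4.16}$$

Thus $s_j$ is nondecreasing, and $s_j\ge r_1$. By 4.13,

$$0\le\langle|y|^2\rangle_j\le\langle|\bar u|^2\rangle_j=r_j-\frac j{j+1}s_j\le r_j-r_1+\frac{r_1}{j+1} \tag{4.17}$$

For $1\le j\le J=\lfloor N/2\rfloor$, equation 4.6 now gives

$$0\le r_{j+1}-r_j\le\frac4N\Big(r_j-r_1+\frac{r_1}{j+1}\Big)$$

Iteration yields $r_j=1+O(\varepsilon)$. By 4.17, $s_J\le(1+1/J)r_J=1+O(\varepsilon)$. Hence $s_j=1+O(\varepsilon)$ for $1\le j\le J$. Using 4.16, we obtain for $0\le j\le J$

$$r_j=1+O(\varepsilon),\qquad \langle|u|^2\rangle_j=\frac2{j+2}+O(\varepsilon),\qquad \langle|g|^2\rangle_j=O(j\varepsilon) \tag{4.18}$$

Moreover, 4.15 gives

$$\sum_a|\lambda_a-1|\le2N(s_1-r_1)=O(\log N) \tag{4.19}$$

The bound on $s_1-r_1$ says that the errors on the two sides of a facet cannot, on average, have an appreciably negative inner product. This resembles the positivity of overlaps in spin glasses (Talagrand 2003).

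**A single direction.** Fix $a$, and put $\eta=\sqrt\varepsilon$ and $J'=\lfloor\varepsilon^{-1/4}\rfloor$. Define

$$U_j=N\langle u_a^2\rangle_j,\qquad \Theta_j=N\langle\mu\rho^2\rangle_j$$

and, for $j\ge1$,

$$m_j=\frac Nj\langle\mu|u|^2\rangle_j,\qquad b_j=\frac{2N}j\langle\Sigma_{aa}\rangle_j\ge0$$

We show by induction that $U_j\le5$ and $\Theta_j\le2j$ for $j\le J'$. At the start, $U_0=\lambda_a\le4$ and $\Theta_0=0$.

Suppose that the bounds hold up to some $j<J'$. Since $y_a=u_a-t_a$ and $t_a^2\le\mu\rho^2$, each of

$$N\langle u_ay_a\rangle_j,\quad N\langle t_ay_a\rangle_j,\quad N\langle\mu|y|^2\rangle_j,\quad N\langle\mu|u|^2\rangle_j,\quad \Theta_j$$

is $O(j+1)$. After division by $N-j$, each is $O(\eta)$. So 4.9 and 4.18 give $\Theta_{j+1}=(j+1)(1+O(\eta))$.

By 4.11, $\langle\mu u_a^2\rangle_{j+1}\le10(j+1)/N^2$. Together with 4.18, this controls the cross term in 4.14:

$$N|\langle\bar u_ag_a\rangle_{j+1}|\le N\langle\mu u_a^2\rangle_{j+1}^{1/2}\langle|g|^2\rangle_{j+1}^{1/2}=O((j+1)\eta)$$

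Multiply 4.8, 4.10 and 4.12 by $N$, and use 4.13, 4.14 and 4.18. They become

$$U_j-U_{j+1}=b_{j+1}+O(\eta) \tag{4.20}$$

$$\frac2{j+2}=m_{j+1}+b_{j+1}+O(\eta) \tag{4.21}$$

$$jm_j\ge jm_{j+1}+\frac{2(1-m_{j+1})}{j+2}-b_{j+1}-O(\eta)\qquad(j\ge1) \tag{4.22}$$

Summing 4.20 gives $U_{j+1}\le4+O(J'\eta)\le5$, which completes the induction.

Eliminating $b_{j+1}$ from 4.21 and 4.22 gives

$$(j+3)m_{j+1}\le(j+2)m_j+O(\eta)$$

The initial value is

$$3m_1=N\langle\mu(3|y|^2+|z|^2/4)\rangle_1=2\Theta_1-\kappa_a$$

Therefore $(j+2)m_j\le2-\kappa_a+O(j\eta)$. Insert this in 4.20 and 4.21:

$$U_j-U_{j+1}\ge\frac2{j+2}-\frac{2-\kappa_a}{j+3}-O(\eta)$$

Sum over $0\le j<J'$ and use $U_{J'}\ge0$. This yields

$$\lambda_a\ge1-\frac2{J'+2}+\kappa_a\sum_{j=0}^{J'-1}\frac1{j+3}-O(J'\eta)$$

For large $N$ the harmonic sum is at least 2. By 4.15 it follows that $\kappa_a+\kappa'_a=O(\varepsilon^{1/4})$, and so $|\lambda_a-1|=O(\varepsilon^{1/4})$. Combining this with 4.19,

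$$|N\bar A-I|^2\le\max_a|\lambda_a-1|\sum_a|\lambda_a-1|=O\big(N^{-1/4}(\log N)^{5/4}\big) \tag{4.23}$$

The right side is below $1/400$ once $N$ exceeds an absolute constant. This contradiction proves Lemma 4.1. □

## 5 The Distribution of the Neurons and the Distortion

We need a theorem saying that an almost isotropic stress, close to equilibrium, is rarely small. Its proof is in the Appendix.

**Theorem 5.1.** *Let $q\ge1$. Let $S$ be a smooth field of symmetric $N\times N$ matrices, of period 2 in each coordinate, with $p=\operatorname{tr}S/N>0$. Suppose that*

$$|S-pI|\le\frac p{6(q+1)},\qquad |\operatorname{div}S|\le\Lambda p \tag{5.1}$$

*Then, with integrals over one period, $\int p^{-q}\le C(N,q,\Lambda)\big(\int p\big)^{-q}$.*

In the plane, estimates of this kind follow from quasiconformal area distortion (Astala 1994). Serre (2018) proved a gain of integrability for positive powers of the determinant of a divergence-free positive tensor. What matters here is that the first condition in 5.1 contains no factor depending on $N$.

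*Proof of Theorem 2.1.* The main claim is

$$\sum_i\frac1{P_i}\le CD^{-N} \tag{5.2}$$

For $k$ below any fixed bound this is immediate, because $D\le N$ and 3.3 bounds all the diameters from below. We may therefore take $k$ large.

Choose a small $\delta\le\delta_0$, to be fixed below, and put

$$R(x)=\sup_{x'}\big[d(x')/\delta-\delta|x-x'|\big]$$

This function is periodic and $\delta$-Lipschitz. The growth in 3.3 is sublinear, so

$$d(x)/\delta\le R(x)\le C_\delta\,d(x) \tag{5.3}$$

By 3.6, the pair $(x,R(x))$ satisfies 4.1 for every $x$ once $k$ is large in terms of $N$, $L$ and $\delta$.

Define an integrable, positive semidefinite field $S_0$ by

$$\int S_0:H=\int f\Big[|u|^2\operatorname{tr}H(x)+2\int_0^1u\cdot H(x-\tau u)u\,d\tau\Big]dx$$

for bounded periodic matrix fields $H$. On each cell, $S_0$ has the same integral as $f(|u|^2I+2u\otimes u)$. With $\nabla\xi$ denoting the Jacobian matrix, equation 2.5 reads

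$$\int S_0:\nabla\xi=-\int|u|^2\nabla f\cdot\xi \tag{5.4}$$

We smooth $S_0$ on the scale $R(x)$ while keeping it symmetric. For a smooth periodic field $\xi$, put $\tilde\xi(x)=\int\chi(s)\xi(x+R(x)s)\,ds$. Then

$$\nabla\tilde\xi=\int\chi(s)\big[\nabla\xi+((\nabla\xi)s)\otimes\nabla R\big]\,ds$$

where $\nabla\xi$ is evaluated at $x+R(x)s$. Since $\chi$ is radial, $s\chi(s)$ is the gradient of a compactly supported function. Two integrations by parts therefore give

$$\int\chi(s)(\nabla\xi)^Ts\,ds=\int\chi(s)\,s\operatorname{div}\xi\,ds$$

Put $\omega=S_0\nabla R$ and, with $s=(x'-x)/R(x)$, define

$$S(x')=\int R(x)^{-N}\chi(s)\big[S_0+\omega\otimes s+s\otimes\omega-(\omega\cdot s)I\big]\,dx \tag{5.5}$$

This field is smooth, periodic and symmetric. The preceding formulas show that $\int S:\nabla\xi=\int S_0:\nabla\tilde\xi$. Applying 5.4 to $\tilde\xi$ gives

$$\operatorname{div}S(x')=\int R(x)^{-N}\chi(s)|u|^2\nabla f\,dx \tag{5.6}$$

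Fix $x'$, and write $R=R(x')$ and $A=A(x',R)$. All cells involved in 5.5 or in $A$ lie in $B(x',3R)$. There $R(x)/R=1+O(\delta)$, and the cell diameters are $O(\delta R)$. Replacing $R(x)$ by $R$, or moving $x$ within its cell, changes the kernel by $O(\delta R^{-N})$. Also $|\omega|\le\delta\operatorname{tr}S_0$, and 3.2 gives $\mathcal E(x',3R)\le C\operatorname{tr}A$. Hence

$$S(x')=R^{-N}\big[(\operatorname{tr}A)I+2A+O(\delta\operatorname{tr}A)\big] \tag{5.7}$$

with an implied constant depending only on $N$ and $L$.

By Lemma 4.1, the traceless part of $2A$ has norm at most $\operatorname{tr}A/(10N)$. We can therefore fix $\delta$ so small that the first condition in 5.1 holds with $q=N$. The second holds by 5.6 and 5.7.

From 5.3 and 5.7 we have $p\le CR^2\le Cd^2$. Integrating the trace of 5.5 gives $\int p\ge cD$. Theorem 5.1 now yields

$$\sum_i\frac1{P_i}\le C\int_Kd(x)^{-2N}dx\le C\int p^{-N}\le CD^{-N}$$

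which is 5.2.

For any $k$ points, the balls of radius $ck^{-1/N}$ around them carry at most half of the probability. Hence $\min D\ge ck^{-2/N}$. Since $\sum_iP_i=1$, the Cauchy–Schwarz inequality and 5.2 give

$$k^2\le\sum_i\frac1{P_i}\le CD^{-N}\le C'k^2$$

All three bounds in 2.4 follow. □

## 6 The Effect of Initial States

To prove Theorem 2.2, it suffices to show that almost surely $D(w(n))$ converges and some limit point of $w(n)$ is stable. Avoidance of unstable equilibria is classical (Pemantle 1990; Brandière and Duflo 1996). We include an argument because the stationary maps need not be isolated and $D$ is only known to be $C^2$. It compares two runs, as in Jin *et al.* (2017). In this section the constants may depend on all the data.

Almost surely the weights remain distinct, since at each step only finitely many inputs could merge two of them. Once only the winner moves,

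$$w(n+1)=w(n)+\alpha(n)[-G(w(n))+\zeta(n)]$$

where the $\zeta(n)$ are bounded martingale differences. Keeping the old cells shows that $D(w+v)\le D(w)+2G(w)\cdot v+|v|^2$. Since $\sum\alpha^2<\infty$, the supermartingale convergence theorem implies that, almost surely, $D(w(n))$ and $\sum\alpha\zeta$ converge and $\sum\alpha|G|^2<\infty$. In particular, uniformly in $m>n$,

$$|w(m)-w(n)|\le\Big(\sum_{l=n}^{m-1}\alpha(l)\Big)^{1/2}\Big(\sum_{l=n}^{m-1}\alpha(l)|G(w(l))|^2\Big)^{1/2}+o(1) \tag{6.1}$$

Applying this to intervals of total gain about one shows that every limit point $w^*$ is a limit of maps along which $G\to0$.

Such a limit has distinct weights. To see this, pass to a subsequence on which all cells converge as convex sets, and fix a weight $x^*$ of $w^*$. The limiting cells whose weights tend to $x^*$ cover a neighborhood of $x^*$ in $K$, so one of them has positive volume. Its centroid is $x^*$, which is therefore an interior point. The approximating cells eventually contain a fixed ball about $x^*$, so no second weight can tend to $x^*$. Thus every limit point is a stationary map.

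Now let $w^*$ be stationary but not stable. Let $-\lambda_1<0$ be the least eigenvalue of $H=\nabla G(w^*)$, with eigenprojection $\Pi$. Choose $\lambda\in(0,\lambda_1)$ so that all other eigenvalues exceed $-\lambda$. The covariance of $\zeta$ at $w^*$ is block diagonal, with positive definite blocks $\int_{V_i}f\,u\otimes u$. For small $\vartheta>0$, the matrix $B=\Pi-\vartheta(I-\Pi)$ satisfies $\mathrm E[\zeta\cdot B\zeta]>0$ at $w^*$, and $-B(H+\lambda I)$ is positive definite. By continuity, for $w,w'$ within some distance $2r$ of $w^*$ and $\Delta=w-w'$,

$$-\Delta\cdot B[G(w)-G(w')]\ge\lambda\,\Delta\cdot B\Delta+c|\Delta|^2,\qquad \mathrm E[\zeta\cdot B\zeta]\ge c \tag{6.2}$$

Let $n_j$ be the first time at which the sum of the gains reaches $j^2$. Block $j$, from $n_j$ to $n_{j+1}$, has total gain of order $j$, and $1/\alpha(n_j)$ grows like a power of $j$.

For large $j$, start two independent runs from the same map at time $n=n_j$. Let $\Delta$ be their difference, and put $Z=\Delta\cdot B\Delta$. While both runs stay within $2r$ of $w^*$, 6.2 gives

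$$\mathrm E[Z_{m+1}\mid\mathcal F_m]\ge(1+2\lambda\alpha(m))Z_m+c\,\alpha(m)\big(|\Delta_m|^2+\alpha(m)\big)$$

Moreover, $Z_{m+1}$ differs from its conditional mean by at most $C\alpha(m)(|\Delta_m|+\alpha(m))$. Put $\pi_m=\prod_{l=n}^{m-1}(1+2\lambda\alpha(l))^{-1}$. Since $\pi_m\le1$ and $\alpha(m)\le\alpha(n)$, Hoeffding's lemma shows that, for small fixed $\theta,c>0$,

$$\exp\Big(-\frac{\theta\pi_mZ_m}{\alpha(n)}+\frac c{\alpha(n)}\sum_{l=n}^{m-1}\pi_{l+1}\alpha(l)^2\Big) \tag{6.3}$$

is a supermartingale when stopped at the first exit. It starts at 1.

If both runs stay until the end of the block, the first term of the exponent is $O(e^{-cj}/\alpha(n_j))=o(1)$. The second term is bounded below by a positive constant, as its first $\lfloor1/\alpha(n)\rfloor$ summands show. So the probability that both runs stay is bounded away from 1. By independence, the same holds for one run. A run that begins block $j$ within $r$ of $w^*$ therefore moves a distance at least $r$ during the block, with conditional probability at least $c$.

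Cover the unstable stationary maps by countably many of these balls of radius $r=r(w^*)$. Fix a finite subfamily, and let $I_j$ indicate that the run moves at least the smallest of its radii during block $j$. The series

$$\sum_j\frac{I_j-\mathrm E[I_j\mid\mathcal F_{n_j}]}j$$

converges almost surely. Hence, on the event that $w(n)$ eventually remains in the union of the subfamily, $\sum_jI_j/j=\infty$. By 6.1, each late block with $I_j=1$ contributes at least $c/j$ to $\sum\alpha|G|^2$. This sum is finite, so the event has probability zero.

The limit set is compact, and there are only countably many finite subfamilies. Almost surely, then, the limit set contains a stable map. Its distortion equals $\lim D(w(n))$, and Theorem 2.1 completes the proof of Theorem 2.2. □

## 7 Conclusions

For a positive Lipschitz density on a cube of sufficiently high dimension, every local minimum of the distortion has the same order in $k$ as the global minimum. Under the gain and neighborhood conditions of Theorem 2.2, the initial states can therefore change the final distortion of the SOM by at most a factor independent of the number of neurons.

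The proof requires a large $N_0$, and its compactness step leaves $C(N,L)$ unspecified. In dimensions $2\le N<N_0$ it gives only the weaker bound $D\le Ck^{-2\beta/N}$, which follows from 3.6. The results concern the final phase in which only the winner moves, and they make no claim about the topological order of the map.

## Appendix: Proof of Theorem 5.1

We use a function of the type introduced by Burkholder (1984), with a negative exponent, along the heat flow. The use of such functions with the heat flow is due to Petermichl and Volberg (2002) and Nazarov and Volberg (2004).

Let $S$ evolve by $\partial_\tau S=\Delta S$. Both conditions in 5.1 are preserved, because the heat kernel is positive. Put $Y=S-pI$, $\omega=3|Y|$, $s=p-\omega$, and

$$\Phi=(p-(q+1)\omega)\,s^{-q-1} \tag{A.1}$$

Since $(q+1)\omega\le p/2$, the function $\Phi$ is comparable to $p^{-q}$, and

$$\mu:=(q+2)\omega/s\le1$$

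At fixed $p$, the derivative of $\Phi$ in $\omega$ vanishes at $\omega=0$. Hence $\Phi$ is a $C^2$ function of $(p,Y)$. Along a line in these variables, the identity $\omega'^2+\omega\omega''=9|Y'|^2$ gives

$$\Phi''=q(q+1)s^{-q-2}\big[p'^2-9|Y'|^2-\mu s'^2\big]$$

Write $T_{ijl}=\partial_iY_{jl}$ and $e=\operatorname{div}Y$. Integration by parts yields

$$\frac d{d\tau}\int\Phi=-q(q+1)\int s^{-q-2}\big[|\nabla p|^2-9|T|^2-\mu|\nabla s|^2\big] \tag{A.2}$$

With repeated indices summed, define $W_i=Y_{jl}T_{jil}-Y_{il}e_l$. Then

$$\operatorname{div}W=T_{ijl}T_{jil}-|e|^2\le|T|^2-|e|^2,\qquad |W|\le|Y|(|T|+|e|)$$

Add $\frac92\operatorname{div}(s^{-q-2}W)$, whose integral is zero, to the integrand in A.2. The bracket is then at most

$$|\nabla p|^2-\tfrac92(|T|^2+|e|^2)-\mu|\nabla s|^2+\tfrac32\mu|\nabla s|(|T|+|e|)$$

The last two terms together are at most $\frac9{16}\mu(|T|+|e|)^2\le\frac98(|T|^2+|e|^2)$. Since $\nabla p=\operatorname{div}S-e$, the bracket is at most

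$$|\nabla p|^2-2|e|^2\le2|\operatorname{div}S|^2\le2\Lambda^2p^2$$

It follows that $\frac d{d\tau}\int\Phi\ge-C\int\Phi$. So $\int p^{-q}$ at time 0 is at most a constant times its value at time 1. At time 1 the periodic heat kernel is bounded below, and therefore $p\ge c\int p$ everywhere. Since $\int p$ is conserved, the theorem follows. □
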